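# The Communication Cost of Bayesian Learning over a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much networked agents must communicate to perform Bayesian inference. The posterior lives in dimension $d$, has a smooth log-density, and satisfies a log-Sobolev inequality with condition number $\kappa$. On every connected network of $n$ agents, estimating a posterior expectation to within $\varepsilon$ posterior standard deviations costs $\widetilde\Theta(n\kappa d/\varepsilon^2)$ bits, provided $d\gtrsim\log(\kappa/\varepsilon)$. An event-triggered gossip sampler attains this cost. The lower bound holds for all protocols, with unlimited local computation, even when the answer is the mean of one coordinate. We also prove that sampling takes $\widetilde\Omega(D\min\{\kappa,d\})$ rounds on a network of diameter $D$, even with messages of polynomial length.

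**Keywords:** Distributed Bayesian learning, gossip protocols, event-triggered communication, communication complexity, log-Sobolev inequality

## 1 Introduction

When the data behind a statistical model are spread over a network, no agent can evaluate the posterior alone, and communication becomes a central cost of inference. Decentralized Langevin algorithms [2, 3] let neighbors exchange samples at every iteration. Bhar, Bai, George and Busart [1] reduced this traffic by activating one link at a time and transmitting only when a trigger fires. For smooth posteriors satisfying a log-Sobolev inequality (LSI), they proved convergence up to a bias. They also observed that the triggering threshold trades convergence against communication. This raises the question of the best trade-off that *any* protocol can achieve.

Most subsequent progress concerns algorithms. It includes compressed Langevin methods under an LSI [4] and federated Hamiltonian methods with fewer rounds [5]. In the centralized setting, one sample can be drawn with $\widetilde O(\kappa d)$ function values [6]. It can also be drawn with $\kappa$ times a subpolynomial number of gradients [8], building on [7].

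Less is known about limits. Zhou and Suzuki [9] proved that sampling under an LSI needs $\Omega(\kappa)$ queries. Query bounds do not constrain agents that know their own functions completely and may send arbitrary messages. Bit lower bounds have been studied for optimization [10, 11, 12]. To our knowledge, none captures the joint dependence of inference on the network size, dimension, conditioning and accuracy.

We answer the question under the smoothness, connectivity and LSI assumptions of [1].

- **Bits.** Inference to accuracy $\varepsilon$ costs $\widetilde\Theta(n\kappa d/\varepsilon^2)$ bits on every connected network (Theorems 1 and 2). One accurate sample costs $\widetilde\Theta(n\kappa d)$ bits.
- **Time.** Sampling needs $\widetilde\Omega(D\min\{\kappa,d\})$ rounds (Theorem 3). Local computation and messages of polynomial length cannot remove the sequential cost of mixing.

The upper bound is assembled from known samplers [13, 14, 15], and the lower bounds are the main contribution. The bit bound constructs a well-mixing posterior whose mean counts rare coincidences among the agents' data.

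That proof draws on several earlier ideas: information complexity for set disjointness [16], its composition with Gap-Hamming problems [17, 18], and symmetric multiparty inputs [19]. Rare heavy cells appear in the integration lower bound of Mathé and Novak [20]. Products of small blocks appear in the normalizing-constant lower bound of Ge, Lee and Lu [21]. The time bound adapts the chain of Carmon, Duchi, Hinder and Sidford [22], proves an LSI for it, and applies a lifting theorem [23].

Section 2 sets up the inference problem and states the results we import. Section 3 defines gossip protocols and describes our sampler. Section 4 contains the theorems, Section 5 interprets them, and Section 6 concludes. Supporting lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, in nats. The letters $c,C$ denote positive absolute constants that may change between lines. A tilde on $O,\Omega,\Theta$ hides powers of logarithms.

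## 2 Preliminaries

### 2.1 Bayesian inference framework

Agent $i\in\{1,\dots,n\}$ holds data $X_i$ and knows the energy $E_i(w)=-\log p(X_i\mid w)-\frac1n\log p(w)$ on $\mathbb R^d$. The posterior is
$$p^*(w)\propto e^{-E(w)},\qquad E=\sum_{i=1}^nE_i .$$
We consider two tasks. In **$\delta$-sampling**, agent 1 outputs a point whose law is within total variation $\delta$ of $p^*$. In **$\varepsilon$-inference**, a function $\varphi\in L^2(p^*)$ is given, and agent 1 outputs $\hat\mu$ such that
$$\mathbb P\Big(|\hat\mu-\mathbb E_{p^*}\varphi|\le\varepsilon\sqrt{\operatorname{Var}_{p^*}\varphi}\Big)\ge\tfrac23 .$$

A law $p$ satisfies an LSI with constant $\rho$ if $\operatorname{Ent}_p(f^2)\le\frac2\rho\mathbb E_p\|\nabla f\|^2$ for all smooth $f$. We use the following standard properties [24].

- A $\rho$-strongly log-concave law satisfies this inequality, and so does a product of laws that satisfy it.
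- Reweighting by a factor in $[1,M]$ multiplies $1/\rho$ by at most $M$ (Holley–Stroock).
- The LSI implies $W_2^2(\mu,p)\le\frac2\rho\mathrm{KL}(\mu\|p)$ (Talagrand's inequality).
- For any law, $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-\mathbb Ef)^2)+2\operatorname{Var}f$ (Rothaus).

### 2.2 Sampling method

A step of the proximal sampler [13] draws $y\sim\mathcal N(w,\frac12I)$. It then draws the new $w$ from
$$p_y(w)\propto\exp\big(-E(w)-\|w-y\|^2\big).$$

**Fact 1** [14]. If $p^*$ satisfies an LSI with constant $\rho$, each step divides the relative entropy to $p^*$ by at least $(1+\rho/2)^2$.

**Fact 2** [15]. Suppose a potential on $\mathbb R^d$ is 1-strongly convex with a 3-Lipschitz gradient. Resampling a uniformly chosen coordinate from its conditional law multiplies the relative entropy to the target by at most $1-1/(3d)$.

### 2.3 Two-party protocols

Let $\Pi$ be the transcript of a conversation between Alice and Bob, with inputs $x$ and $y$. Once their shared coins are fixed, its law factorizes:
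$$\mathbb P(\Pi=\pi\mid x,y)=A_\pi(x)B_\pi(y).\tag{1}$$

**Fact 3** [25, Eq. (10)]. Under $P_\eta$, let the inputs $(a,b)$ consist of independent pairs of unbiased bits with correlation $\eta$. Every interactive protocol satisfies
$$\mathrm{KL}(P_\eta^\Pi\|P_0^\Pi)\le\eta^2I_{P_\eta}(\Pi;a,b).$$

**Fact 4** [23, randomized lifting theorem for inner product]. Let each party hold $N\ge2$ strings of $\nu\ge C\log N$ bits. Let $\tau\in\{0,1\}^N$ list the inner products, modulo 2, of corresponding strings. Consider a randomized protocol with $t$ messages and $s\le2\nu N$ bits.

There is a randomized algorithm that reads $O(s/\nu+1)$ entries of $\tau$ in $t$ parallel batches and outputs a transcript. Its law is within total variation $1/10$ of the protocol's transcript on uniformly random inputs with inner products $\tau$.

## 3 Asynchronous Gossip with Event-triggering

### 3.1 Gossip protocols and their cost

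At each tick $k=1,2,\dots$, a uniformly chosen agent contacts a uniformly chosen neighbor. Each of the two may send a nonempty binary string or remain silent. Its decision may depend arbitrarily on its energy, the packets it has received, the activation history, and private or shared coins. The protocol may use any finite horizon.

A packet of $\ell$ bits sent at tick $k$ is charged $\ell+\log_2k$. Some charge for timing is necessary, since otherwise the arrival time of one packet could encode a whole dataset. For polynomial horizons it changes the cost by at most a logarithmic factor.

Let $\mathcal C_i$ be the charge of all packets sent or received by agent $i$. The total cost is $\mathcal C=\frac12\sum_i\mathcal C_i$. Let $\Pi_i$ list the ticks, directions and contents of those packets. A packet has a self-delimiting description of at most $3+2\ell+2\log_2k$ bits, including a continuation flag. Hence
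$$H(\Pi_i)\le5\,\mathbb E\mathcal C_i+1.\tag{2}$$

### 3.2 An event-triggered sampler

Choose units in which the gradients are 1-Lipschitz, and fix a spanning tree rooted at agent 1. The root runs the sampler. The other agents store a rounded copy of its latest query point.

A *query* asks for $E(w)-E(0)$ or for one partial derivative of $E$. The root sends down the request and only those coordinates whose rounded values have changed. Once an agent has heard from all its children, it sends its parent a rounded partial sum. Each packet waits until its link is active.

The root starts from $w\sim\mathcal N(0,I)$ and makes $T$ proximal steps. To sample $p_y$, it starts from $\mathcal N(y,I)$ and makes $S$ random coordinate updates. If $u(t)$ is the potential of $p_y$ along the chosen coordinate, an update has two stages.

1. Iterate $t\leftarrow t-u'(t)/2$ to reach a point $t_0$ with $|u'(t_0)|\le1$.
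2. Propose $t_0+s$ with $s\sim\mathcal N(0,2)$, repeating until acceptance. The acceptance probability is
$$\min\{1,\exp(u(t_0)-u(t_0+s)+s^2/4-1)\}.\tag{3}$$

## 4 Results

We first list the assumptions. We then prove the upper bound on bits, the matching lower bound, and the lower bound on time.

### 4.1 Assumptions and conditions

**Assumption 1.** The gradients of $E_1,\dots,E_n$ and of $E$ are $L$-Lipschitz.

**Assumption 2.** The network is a connected undirected graph on $n\ge2$ agents, with diameter $D$.

**Assumption 3.** The posterior satisfies an LSI with constant $\rho$. We set $\kappa=L/\rho$.

**Assumption 4.** For every $i$, $\|\nabla E_i(0)\|\le G\sqrt L$.

These parameters and the graph are known to all agents. The constant $G$ only affects the word length. The bit lower bound also uses the following condition, in which $\varepsilon_0$ is a small absolute constant.

**Condition 1.** We have $\kappa\ge4$, $\varepsilon\le\varepsilon_0$ and $d\ge5\Lambda$, where $\Lambda=\log(\kappa/\varepsilon)$.

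Both tasks are invariant under rescaling $w$. A hard instance therefore only needs smoothness $L_0$ and LSI constant $\rho_0$ with $L_0/\rho_0\le\kappa$.

### 4.2 Upper bound on communication

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $\delta\le\frac12$ and $\Gamma=nd\kappa(1+G)/\delta$. The sampler of Section 3.2 solves $\delta$-sampling at cost $O(\kappa d\log^4\Gamma)$ on each tree link, without shared coins. Consequently, for $\varepsilon\le\frac12$, $\varepsilon$-inference can be solved with*
$$\mathcal C\le C\,\frac{n\kappa d}{\varepsilon^2}\log^4\frac{nd\kappa(1+G)}{\varepsilon}.$$

**Proof.** Take $L=1$, and call a quantity *polynomial* if it is at most $\Gamma^C$. We allow six sources of error, each contributing at most $\delta/6$.

*Outer chain.* By the LSI, the initial relative entropy is at most
$$K_0=\tfrac\kappa2\,\mathbb E\|\nabla E(w)-w\|^2\le\kappa(n^2G^2+4d).$$
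Fact 1 and Pinsker's inequality show that $T=O(\kappa\log\Gamma)$ exact steps give error $\delta/6$. By Talagrand's inequality, every iterate is within $W_2$-distance $2\sqrt{2\kappa K_0}$ of the initial law. Thus, except with probability $\delta/6$, all the points $y$ lie in a ball of polynomial radius.

*Inner chain.* Fix such a $y$. The potential of $p_y$ satisfies the hypotheses of Fact 2. The initial relative entropy is at most $\frac12\mathbb E\|\nabla E(w)+w-y\|^2$, which is polynomial. Hence $S=O(d\log\Gamma)$ exact updates give error $\delta/(6T)$. Talagrand's inequality again keeps all inner iterates in a ball of polynomial radius, except with probability $\delta/(6T)$. The protocol aborts if either radius is exceeded.

*Coordinate updates.* The slopes of $u'$ lie in $[1,3]$. Each iteration of stage 1 therefore halves the distance to the minimizer, up to the query error, and $O(\log\Gamma)$ iterations suffice. In stage 2,
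$$s^2/4-1\le s^2/2-|s|\le u(t_0+s)-u(t_0)\le|s|+3s^2/2 .$$
So (3) is exact rejection sampling with acceptance probability at least $c$. An error $\eta$ in the function values changes (3) by at most $2\eta$. Cap the number of proposals at $O(\log\Gamma)$, cap $|s|$ at a polynomial, and take $1/\eta$ polynomial. Each update then has error at most $\delta/(6TS)$.

*Cost.* At all query points, the local values $E_i(w)-E_i(0)$ and the local gradients are polynomial. Words of $O(\log\Gamma)$ bits therefore achieve query error $\eta$. Consecutive queries differ in at most two coordinates, except at the start of an inner chain. Each link thus carries $O(Td+TS\log\Gamma)$ words.

A given link is active with probability at least $n^{-2}$ at each tick. A polynomial horizon therefore suffices except with probability $\delta/6$, and timing adds $O(\log\Gamma)$ per packet. This proves the sampling claim.

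For inference, average $\varphi$ over $M=\lceil9/\varepsilon^2\rceil$ runs with $\delta=1/(9M)$. By coupling and Chebyshev's inequality, the failure probability is at most $2/9$. ∎

### 4.3 Lower bound on communication

**Theorem 2.** *Fix a network satisfying Assumption 2 and parameters satisfying Condition 1. There are a linear function $\varphi$ and a distribution over instances satisfying Assumptions 1, 3 and 4, with $G=0$, for which the following holds. Any protocol that solves $\varepsilon$-inference on these instances satisfies, for every agent $i$,*
$$\min\{H(\Pi_i),\ \mathbb E\mathcal C_i\}\ge c\,\frac{\kappa d}{\varepsilon^2\Lambda^{17}} .$$
*In particular, $\mathbb E\mathcal C\ge c\,n\kappa d/(\varepsilon^2\Lambda^{17})$.*

The posterior will be a product of small blocks, each divided into many cells. A cell gains mass only when the agents' bits for it have an unusually large sum. An auxiliary coordinate makes all other cells weigh exactly the same, which keeps the LSI constant under control.

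**Proof.** *Step 1: parameters.* For a small absolute constant $c_1\le1$, set
$$\omega=\frac{c_1\kappa}{\Lambda^8},\qquad q=\frac1{4(1+\omega)} .$$
Let $N_0=2^{m-1}$ be the largest power of two not exceeding $q\omega^2/(48\varepsilon)^2$. Put
$$B=\Big\lfloor\frac d{m+1}\Big\rfloor,\qquad N=BN_0,\qquad\bar K=qN_0 .$$
Since $q\omega\ge\min\{1,\omega\}/8$, we have
$$\bar K\ge c\min\{\varepsilon^{-1},c_1e^\Lambda\Lambda^{-8}\}^2.$$
Taking $\varepsilon_0$ small makes $\bar K$ exceed any prescribed constant. Also $N_0\le e^{2\Lambda}$, so $m\le4\Lambda$ and $B\ge d/(10\Lambda)$. It follows that
$$N\ge c\,\frac{\kappa d}{\varepsilon^2\Lambda^{17}} .\tag{4}$$

*Step 2: the instances.* Split $w$ into $B$ blocks $(u_b,z_b)\in\mathbb R^m\times\mathbb R$ and leftover coordinates. The *cells* of a block are the $N_0$ open orthants of $\mathbb R^m$ with positive first coordinate.

Independently for each of the $N$ cells $c$, draw $e_c=2$ with probability $q$. Otherwise draw $e_c$ uniformly from $\{0,1\}$. Call the cell *marked* if $e_c=2$. With $s_0=\lfloor n/2\rfloor-1$, draw $(x_{1c},\dots,x_{nc})\in\{0,1\}^n$ uniformly subject to
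$$\sum_ix_{ic}=s_0+e_c.$$
Agent $i$ receives the bits $x_{ic}$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth and even, equal to 0 for $|t|\le\frac1{8m}$ and to 1 for $|t|\ge\frac1{4m}$. Choose it with $|\chi_0'|\le Cm$ and $|\chi_0''|\le Cm^2$. Define
$$\chi(u)=\mathbf 1\{u_1>0\}\prod_l\chi_0(u_l),\qquad\zeta(z)=R\sin(z/R),\qquad\psi(g)=\log\mathbb E\,e^{g\zeta(Z)},$$
where $Z\sim\mathcal N(0,1)$ and $R=\max\{2,6\sqrt{\log(1+\omega)}\}$. Lemma 2 provides $\alpha>0$ with
$$\psi(3\alpha/2)-\psi(\alpha/2)=\log(1+\omega).$$
Writing $c(b)$ for the cell that contains $u_b$, set
$$E_i(w)=\frac{\|w\|^2}{2n}+\sum_{b=1}^B\Big[\frac1n\psi\Big(\frac{\alpha\chi(u_b)}2\Big)-\alpha\chi(u_b)\zeta(z_b)\Big(x_{i,c(b)}-\frac{s_0+\frac12}n\Big)\Big].\tag{5}$$
The bracket is zero when $u_b$ lies in no cell. Since $\chi$ vanishes near the coordinate hyperplanes, $E_i$ is smooth and $\nabla E_i(0)=0$. Lemma 3 shows that the condition number is at most $\kappa$.

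*Step 3: the posterior mean.* Under $p^*$ the blocks are independent. Each has potential
$$\tfrac12\|u\|^2+\tfrac12z^2-g(u)\zeta(z)+\psi(\alpha\chi(u)/2),\qquad g(u)=\alpha\chi(u)(e_c-\tfrac12).\tag{6}$$
Let $\gamma$ be the standard Gaussian law on $\mathbb R^m$. Integrating out $z$, the density of $u$ relative to $\gamma$ is proportional to
$$\exp\big(\psi(g(u))-\psi(\alpha\chi(u)/2)\big).\tag{7}$$
Because $\psi$ is even, (7) equals 1 outside the marked cells. In a marked cell it lies in $[1,1+\omega]$ by Lemma 2, and it equals $1+\omega$ where $\chi=1$.

Let $W$ be the $\gamma$-integral over one marked cell of the excess of (7) over 1. Let $A$ be the same integral with an extra factor $u_1$. By symmetry, neither depends on the cell. The event $\min_l|u_l|\ge\frac1{4m}$ has $\gamma$-probability at least $4/5$, and conditioning on it increases $\mathbb E|u_1|$. Therefore
$$\tfrac45\,\omega2^{-m}\le W\le\omega2^{-m},\qquad A\ge\tfrac12\,\omega2^{-m}.$$
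A block with $k$ marked cells has
$$\mathbb Eu_1=F(k):=\frac{kA}{1+kW},\qquad\mathbb Eu_1^2\le\frac{1+k\omega2^{-m}}{1+kW}\le\frac54 .$$
Take $\varphi(w)=B^{-1/2}\sum_bu_{b,1}$. Its posterior standard deviation is at most 2. Its posterior mean is $\mu=B^{-1/2}\sum_bF(K_b)$, where $K_b$ counts the marked cells of block $b$.

*Step 4: inference counts the marked cells.* The $K_b$ are independent binomial variables with mean $\bar K$. We have $\bar KW\le\frac18$, and hence $F'(\bar K)\ge A/2\ge\omega/(8N_0)$. Direct calculation gives
$$\frac{F(k)-F(\bar K)}{F'(\bar K)}=k-\bar K-\Delta(k),\qquad\Delta(k)=\frac{W(k-\bar K)^2}{1+kW}.$$
Since $\mathbb E(K_b-\bar K)^4\le3\bar K^2+\bar K$, we have $\mathbb E\Delta(K_b)^2\le1$.

From an estimate $\hat\mu$, define
$$\hat K=B\bar K+\frac{\sqrt B\,\hat\mu-BF(\bar K)}{F'(\bar K)}+B\,\mathbb E\Delta(K_1).$$
With $K=\sum_bK_b$, this gives
$$\hat K-K=\frac{\sqrt B(\hat\mu-\mu)}{F'(\bar K)}-\sum_b\big(\Delta(K_b)-\mathbb E\Delta(K_b)\big).$$
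If $|\hat\mu-\mu|\le2\varepsilon$, the first term has magnitude at most $16\varepsilon\sqrt BN_0/\omega\le\frac13\sqrt{qN}$. By Chebyshev's inequality, the second exceeds $\frac13\sqrt{qN}$ in magnitude with probability at most $9/\bar K$.

Let $\hat\mu$ be the median of a sufficiently large constant number of runs. Then
$$\mathbb P\big(|\hat K-K|>\sqrt{qN/2}\big)\le\delta_*,\tag{8}$$
where $\delta_*$ is the constant of Lemma 5.

*Step 5: every agent must communicate.* Fix $i$. Give Alice the values $X_c=x_{ic}$ and Bob the values $Y_c=\sum_{j\ne i}x_{jc}-s_0$, so that $e_c=X_c+Y_c$. Given these values, the other agents' bits are uniform subject to their sum. Bob can therefore generate them privately.

Alice simulates agent $i$, Bob simulates the rest, and the activation schedule is shared randomness. The transcript of one run is $\Pi_i$.

For $a,b\in\{0,1\}$, the choice of $s_0$ gives $\mathbb P(X_c=a\mid e_c=a+b)\ge\frac13$. So the pairs $(0,0)$, $(1,0)$ and $(0,1)$ each have probability at least $\frac18$, and $(1,1)$ has probability at least $q/3$.

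By (8) and Lemma 5, the repeated runs have transcript entropy at least $cN$. Their number is constant, so $H(\Pi_i)\ge cN$. Since $N\ge\bar K$ is large, (2) also gives $\mathbb E\mathcal C_i\ge cN$. Now apply (4). ∎

**Corollary 1.** *There is an absolute constant $\delta_0>0$ such that, for $\kappa\ge4$ and $d\ge C\log\kappa$, $\delta_0$-sampling requires $\mathbb E\mathcal C_i\ge c\kappa d/\log^{17}\kappa-1$ at every agent.*

**Proof.** Let $M=\lceil9/\varepsilon_0^2\rceil$ and $\delta_0=1/(9M)$. Averaging $M$ runs solves $\varepsilon_0$-inference. By (2), the resulting transcript has entropy at most $M(5\mathbb E\mathcal C_i+1)$. Apply Theorem 2. ∎

### 4.4 Lower bound on time

We now give the agents more power. In each *round*, every link may carry $\mathcal B$ bits in each direction. This includes any asynchronous schedule with packets of that size, if time is measured by its longest chain of dependent activations.

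**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose $\min\{\kappa,d\}\ge\log^C(n\kappa\mathcal B)$, $\kappa\ge4$ and $G\ge\kappa$. Every protocol that solves $\frac14$-sampling under Assumptions 1–4 in $\mathcal T$ rounds has*
$$\mathcal T\ge\frac{D\min\{\kappa,d\}}{\log^C(n\kappa\mathcal B)} .$$

**Proof.** We may assume $\mathcal T\le n\kappa$. Set $m=\lceil C_1\log(n\kappa\mathcal B)\rceil$ and $J=\lfloor\min\{\kappa,d\}/m^{C_2}\rfloor$, for large constants $C_1,C_2$. The hypothesis lets us assume $J\ge8$.

*Step 1: a hidden chain.* Fix a smooth nondecreasing $s:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $h(t)=20(1+\tanh(t/20))$ and $\sigma(x)=\prod_ls(x_l)$ for $x\in\mathbb R^m$. On $(\mathbb R^m)^J$, define
$$f(x)=\tfrac12\|x\|^2-4\sum_{j=1}^J\sigma(x_{j-1})\sum_{l=1}^mh(x_{jl}),\qquad\sigma(x_0):=1.\tag{9}$$

Let $v_1=(1,\dots,1)$, and draw $v_2,\dots,v_J$ independently and uniformly from $\{\pm1\}^m$. Encode them in the table
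$$\tau_j^{l,\pm}(v)=\mathbf 1\{v=v_j,\ v_{j+1,l}=\pm1\},\qquad j<J,\quad l\le m,\quad v\in\{\pm1\}^m .$$
Represent each entry as the inner product modulo 2 of two $\nu$-bit strings, one held by Alice and one by Bob. Fact 4 permits $\nu=O(m)$.

*Step 2: dividing the chain between two agents.* Let $\hat a_j(v)\in\{0,1\}^{2m\nu}$ concatenate Alice's strings for $(j,v)$. For $z\in\mathbb R^m$, put
$$a_j(z)=\hat a_j(\operatorname{sgn}z)\prod_ls(2|z_l|).$$
Introduce auxiliary variables $y_j\in\mathbb R^{2m\nu}$. Let $\mathcal I$ be the coordinates of $y_j$ that correspond to the ones in Bob's string for the entry $(j,v,l,\pm)$. Define
$$G_j^{l,\pm}(y_j;v)=\tfrac12\Big(1-\prod_{t\in\mathcal I}\big(1-2s(3y_{jt})\big)\Big).$$
This equals $\tau_j^{l,\pm}(v)$ whenever $\|y_j-\hat a_j(v)\|\le\frac13$.

Fix a smooth bounded function $\zeta_0$ with bounded derivative, equal to the identity on $[-2,2]$, and with $|\zeta_0''|\le\frac12$. Applying $\zeta_0$ and absolute values coordinatewise, set
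$$f_A=\lambda\sum_{j<J}\Big[\tfrac12\|y_j\|^2-\langle\zeta_0(y_j),a_j(z_j)\rangle+\tfrac12\|a_j(z_j)\|^2\Big],$$
$$f_B=\tfrac12\|z\|^2-4\sum_lh(z_{1l})-4\sum_{j<J}\sigma(|z_j|)\sum_{l,\pm}G_j^{l,\pm}(y_j;\operatorname{sgn}z_j)\,h(\pm z_{j+1,l}).$$
Alice knows $f_A$ and Bob knows $f_B$. The cutoffs make both functions smooth.

Each summand involves only $(z_j,y_j,z_{j+1})$. We can therefore choose $\lambda=m^C$ so that $\nabla_y^2(f_A+f_B)\succeq I$, while both Hessians have norm at most $m^{C'}$.

Write $a(z)=(a_j(z_j))_j$ and $v\circ z=(v_{jl}z_{jl})_{j,l}$. If $\sigma(|z_j|)\ne0$, then $a_j(z_j)=\hat a_j(\operatorname{sgn}z_j)$. Consequently,
$$f_A+f_B=f(v\circ z)+\tfrac\lambda2\|y-a(z)\|^2\qquad\text{when }\|y-a(z)\|\le\tfrac13 .\tag{10}$$

Take $r^2=CJm^3$. Give two agents at distance $D$ the energies $r^2f_A(\cdot/r)$ and $r^2f_B(\cdot/r)$, and give all other agents zero. This scaling preserves the Hessian bounds. The dimension is $O(Jm^2)$, and Bob pads it to $d$ with standard Gaussian coordinates.

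Given $z$, the law of $y$ is 1-strongly log-concave, with mode $ra(z/r)$. Its mean squared distance from the mode is at most $\dim y\le r^2/18$. So the ball of radius $r/3$ about the mode has mass at least $\frac12$. The same is true for the Gaussian of precision $\lambda$ with that center.

By (10), the marginal density of $z$ is therefore proportional to $e^{-r^2f(v\circ z/r)}$ times a factor in $[\frac12,2]$. Lemma 6, Holley–Stroock and Lemma 1 show that the condition number is at most $Jm^{C}$. This is at most $\kappa$ when $C_2$ is large. The gradients at the origin have norm at most $4r\sqrt m\le\kappa$.

Lemma 6 also gives $\operatorname{sgn}z_J=v_J$ with posterior probability at least $1-256r^{-4}$. The protocol thus finds $v_J$ with probability at least $0.7$.

*Step 3: reduction to parallel queries.* Make all coins public, and group the rounds into blocks of $\lceil D/2\rceil$. Given the messages of earlier blocks, no message in a block can depend on both inputs. Alice announces those that do not depend on Bob's input, and Bob announces the rest.

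Append the guess for $v_J$. This gives a two-party protocol with $t\le2\lceil2\mathcal T/D\rceil+1$ messages and $O(n^2\mathcal B\mathcal T+m)$ bits. By Fact 4, some algorithm finds $v_J$ with probability at least $0.6$ using $t$ batches and $Q$ table queries. When $C_1$ is large, $Q+1\le2^{m-1}$.

*Step 4: the chain must be followed in order.* Suppose $t\le J-2$. We may assume that no entry is queried twice. Consider a modified run in which batch $k$ receives the answer zero for every query to a layer $j>k$.

The queries in batch $k$ of this run depend only on $v_1,\dots,v_k$ and the coins. Each query to a layer $j>k$ therefore hits $v_j$ with probability $2^{-m}$. Unless such a hit occurs, the modified and true runs agree. The modified output is independent of $v_J$.

The success probability is thus at most $(Q+1)2^{-m}\le\frac12$, a contradiction. Hence $t\ge J-1$, which gives $\mathcal T\ge D(J-4)/4\ge DJ/8$. ∎

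## 5 Discussions

Theorems 1 and 2 give the trade-off between accuracy and communication. In the range of Condition 1, the best worst-case error with $\mathcal C$ bits is
$$\varepsilon=\widetilde\Theta\big(\sqrt{n\kappa d/\mathcal C}\,\big).$$
Every effective sample costs about $\kappa d$ bits per agent, and earlier samples do not make later ones cheaper. No triggering rule, compressor or learned surrogate improves this by more than logarithmic factors over the whole class.

Inference is also far more expensive than point estimation. For $\kappa=4$, the proof of Lemma 3 shows that our posteriors are strongly log-concave with constant condition number. Their mode can be found by rounded gradient descent with $nd\operatorname{polylog}(nd/\varepsilon)$ bits. One coordinate of their mean, in a suitable basis, needs $\widetilde\Omega(nd/\varepsilon^2)$ bits.

The factor $n$ on arbitrary graphs uses local energies that may be as rough as their sum. On rings this is unnecessary. Take the two-agent instance, and divide each of its energies evenly over one of two opposite arcs of about $n/4$ agents. Every local energy is then $O(L/n)$-smooth. The arcs are separated by $\Omega(n)$ edge-disjoint cuts, and Step 5 of the proof of Theorem 2 applies to each. The total cost is again $\widetilde\Omega(n\kappa d/\varepsilon^2)$.

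Theorem 3 is sharp up to logarithms when $d\ge\kappa$ and $\mathcal B$ is a sufficiently large polynomial. The parallel Langevin algorithm of [26] uses $\widetilde O(\kappa)$ batches of polynomially many approximate gradients under an LSI. Each batch takes $O(D)$ network rounds.

Finally, both lower bounds have centralized consequences. With two agents, an exact value or gradient query to (5) can be answered by exchanging two bits per block. Estimating a posterior mean therefore needs $\widetilde\Omega(\kappa/\varepsilon^2)$ queries, so averaging samples from [8] is optimal up to subpolynomial factors. Likewise, a query to the potential $r^2f(v\circ z/r)$ can be answered from $2m$ table entries per layer. Step 4 of the proof of Theorem 3 then shows that polynomially many parallel queries still need $\widetilde\Omega(\min\{\kappa,d\})$ batches.

## 6 Conclusions and future work

For smooth posteriors satisfying an LSI, we have determined the bit cost of networked inference on every connected graph, up to logarithmic factors. We have also determined the number of rounds needed for sampling when $d\ge\kappa$. The results are worst-case, and we have not optimized their constants or logarithms.

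For large $\kappa$, our hard instances are not log-concave, so the optimal dependence on $\kappa$ under log-concavity is not settled here. Another question is how the total cost depends on a general graph when every local energy is $O(L/n)$-smooth.

## Appendix

The first lemma is a version of the two-scale criterion of [27].

**Lemma 1.** *Let $p(u,z)\propto e^{-V(u,z)}$, where $V$ is smooth, $\nabla_z^2V\succeq\frac12I$ and $\|\nabla_u\nabla_zV\|\le\beta$. If the marginal of $u$ satisfies an LSI with constant $\rho_1$, then $p$ satisfies one with $1/\rho\le2+(1+4\beta^2)/\rho_1$.*

**Proof.** Write $\mathbb E_u$ for conditional expectation given $u$, and let $F^2=\mathbb E_uf^2$. The chain rule for entropy gives
$$\operatorname{Ent}(f^2)\le4\,\mathbb E\|\nabla_zf\|^2+\tfrac2{\rho_1}\mathbb E\|\nabla F\|^2 .$$
For a unit direction $a$ in the $u$-space,
$$\partial_aF^2=2\,\mathbb E_u[f\partial_af]-\operatorname{Cov}_u(f^2,\partial_aV).$$
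The function $\partial_aV$ is $\beta$-Lipschitz in $z$. The conditional Talagrand inequality and LSI therefore yield
$$|\operatorname{Cov}_u(f^2,\partial_aV)|\le2\beta F\sqrt{\operatorname{Ent}_u(f^2)}\le4\beta F\sqrt{\mathbb E_u\|\nabla_zf\|^2}.$$
By Cauchy–Schwarz, $\|\nabla F\|^2\le(1+4\beta^2)\mathbb E_u\|\nabla f\|^2$. Substituting proves the claim. ∎

**Lemma 2.** *The function $\psi$ is even, and $\frac14\le\psi''\le2$ on $[-R/2,R/2]$. The function $\vartheta(t)=\psi(3t/2)-\psi(t/2)$ increases on $[0,R/3]$. It equals $\log(1+\omega)$ at a point $\alpha$ of this interval, and $\alpha^2\le4\log(1+\omega)$.*

**Proof.** Evenness follows because $\zeta$ is odd. For $|g|\le R/2$, the potential $v(z)=z^2/2-g\zeta(z)$ has $\frac12\le v''\le\frac32$. Under the law proportional to $e^{-v}$, we have $\psi''(g)=\operatorname{Var}\zeta$. This is at most 2 by the Poincaré inequality.

The identity $\mathbb E[zv']=1$ gives $\mathbb Ez^2\le2+g^2\le\frac34R^2$. Hence $\mathbb E\zeta'\ge1-\mathbb Ez^2/(2R^2)\ge\frac58$. Integration by parts and Cauchy–Schwarz give
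$$(\mathbb E\zeta')^2\le\operatorname{Var}\zeta\cdot\mathbb E(v')^2=\operatorname{Var}\zeta\cdot\mathbb Ev''.$$
So $\psi''\ge\frac14$.

It follows that $\vartheta$ is increasing and $\vartheta(t)\ge t^2/4$ on $[0,R/3]$. Since $R^2/36\ge\log(1+\omega)$, the required $\alpha$ exists. ∎

**Lemma 3.** *If $c_1$ is small enough, every instance (5) satisfies Assumptions 1 and 3 with constants $L_0,\rho_0$ such that $L_0/\rho_0\le\kappa$. These constants do not depend on the agents' bits.*

**Proof.** We have $\|\nabla\chi\|\le Cm^{3/2}$ and $\|\nabla^2\chi\|\le Cm^3$. Also $R^2\le C\Lambda$, and Lemma 2 gives $\alpha^2\le4\Lambda\min\{1,\omega\}$.

The nonquadratic parts of $E_i$ and of $E$ have block-diagonal Hessians of norm at most $C\alpha Rm^3$. We may therefore take
$$L_0=1+C\Lambda^4\min\{1,\sqrt\omega\}.$$

By (7) and Holley–Stroock, the marginal of $u$ in each block has $1/\rho_1\le1+\omega$. Since $|g|\le R/2$, the potential (6) is $\frac12$-strongly convex in $z$. Its mixed Hessian has norm at most $C\alpha m^{3/2}$. Lemma 1 and tensorization allow
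$$1/\rho_0=3+C\Lambda^4\omega .$$
Multiplying,
$$L_0/\rho_0\le3+C\Lambda^4\sqrt\omega+C\Lambda^8\omega=3+C\sqrt{c_1\kappa}+Cc_1\kappa.$$
For small $c_1$, this is at most $\kappa$ whenever $\kappa\ge4$. ∎

The next lemma is a form of the known information bound for Gap-Hamming [28]. We derive it from Fact 3.

**Lemma 4.** *There are constants $\delta_1,c>0$ such that the following holds for $M\ge2048$. Let $a,b\in\{0,1\}^M$ be independent and uniform. Suppose that after a private-coin protocol, one party estimates $\sum_ja_jb_j$ within $\sqrt M$ with probability at least $1-\delta_1$. Then $I(\Pi;a,b)\ge cM$.*

**Proof.** Let $\eta=32/\sqrt M$, and write $I_\eta$ and $I_0$ for the information under $P_\eta$ and $P_0$. The likelihood ratio of the inputs has second moment $(1+\eta^2)^M\le e^{1024}$. For small $\delta_1$, the estimate therefore fails with probability at most $1/36$ under either law.

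The means of the sum under the two laws differ by $8\sqrt M$, and its variances are at most $M/4$. Thresholding the estimate halfway between the means gives a test with both errors at most $1/18$. Append its one-bit result to the transcript. Pinsker's inequality and Fact 3 give $1\le\eta^2(I_\eta+1)$, so $I_\eta\ge M/2048$.

Let $k(a,b)=\mathrm{KL}(P^{\Pi\mid a,b}\|P_0^\Pi)$. Then $0\le k\le\log4^M\le2M$ and $\mathbb E_0k=I_0$. By Cauchy–Schwarz,
$$I_\eta\le\mathbb E_\eta k\le e^{512}\sqrt{2MI_0}.$$
Hence $I_0\ge cM$. ∎

**Lemma 5.** *There are constants $\delta_*,c,C>0$ with the following property. Let $Z_j=(X_j,Y_j)$, $j\le N$, be i.i.d. on a finite subset of $\{0,1\}\times\mathbb Z$. Suppose that $(0,0)$, $(1,0)$ and $(0,1)$ each have probability at least $\frac18$. Suppose that $(1,1)$ has probability at least $q/4$, where $q\le\frac14$ and $qN\ge C$.*

*Alice holds $X$ and Bob holds $Y$. If one of them estimates $K=\#\{j:X_j+Y_j=2\}$ within $\sqrt{qN/2}$ with probability at least $1-\delta_*$, then $H(\Pi)\ge cN$.*

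**Proof.** Generate each $Z_j$ by first drawing an independent label $S_j$.

| Label | Probability | Conditional law of $Z_j$ |
|---|---|---|
| $\square$ | $q$ | uniform on $\{0,1\}^2$ |
| $\mathsf A$ | $1/16$ | uniform on $\{(0,0),(1,0)\}$ |
| $\mathsf B$ | $1/16$ | uniform on $\{(0,0),(0,1)\}$ |

The remaining mass is nonnegative by hypothesis. Assign it to further labels that determine $Z_j$ completely. Given $S$, all the variables $X_j,Y_j$ are independent. Let $U$ denote the shared coins, and let $Z_\square$ list the pairs labeled $\square$.

*The transcript reveals much about $Z_\square$.* Take $\delta_*=\delta_1/4$. With probability at least $\frac12$ over $(S,U)$, there are at least $qN/2$ labels $\square$ and the conditional error probability is at most $\delta_1$.

Given $S$, the count $K$ is a known constant plus $\sum_{S_j=\square}X_jY_j$. The other pairs act as private coins. Lemma 4 gives
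$$I(\Pi;Z_\square\mid S,U)\ge cqN.\tag{11}$$

*It must reveal comparably much about the other pairs.* Let $\mathcal F_j$ consist of $U$, all labels except $S_j$, and the pairs labeled $\square$ with index below $j$. Define
$$f_j(t)=I(\Pi;Z_j\mid\mathcal F_j,S_j=t).$$
Fix $\mathcal F_j$, and let $Q_{ab}$ be the law of $\Pi$ given $Z_j=(a,b)$. This law does not depend on $S_j$. The parties' remaining inputs are independent, so (1) gives $Q_{00}Q_{11}=Q_{01}Q_{10}$ pointwise.

Write $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The last identity implies $\mathsf h(Q_{00},Q_{11})=\mathsf h(Q_{01},Q_{10})$. Set $h_A=\mathsf h(Q_{00},Q_{10})$ and $h_B=\mathsf h(Q_{00},Q_{01})$. By the triangle inequality, any two of the four laws are within $2(h_A+h_B)$.

Let $\bar Q$ be their average. Since $Q_{ab}\le4\bar Q$ and $\mathsf h^2$ is convex,
$$\mathrm{KL}(Q_{ab}\|\bar Q)\le\sum\frac{(Q_{ab}-\bar Q)^2}{\bar Q}\le9\,\mathsf h^2(Q_{ab},\bar Q)\le72(h_A^2+h_B^2).$$
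Conversely, $\mathrm{KL}\ge\mathsf h^2$ and the triangle inequality show that the information under label $\mathsf A$ is at least $h_A^2/4$. The same holds for $\mathsf B$. Averaging over $\mathcal F_j$, which is independent of $S_j$, gives
$$f_j(\square)\le288\big(f_j(\mathsf A)+f_j(\mathsf B)\big).\tag{12}$$

Conditioning on additional variables independent of $Z_j$ cannot decrease the information about $Z_j$. Hence
$$\tfrac1{16}\sum_j\big(f_j(\mathsf A)+f_j(\mathsf B)\big)\le\sum_jI(\Pi;Z_j\mid S,U,Z_{<j})\le H(\Pi).$$
The chain rule and (12) now give
$$I(\Pi;Z_\square\mid S,U)=q\sum_jf_j(\square)\le CqH(\Pi).$$
Comparing with (11) completes the proof. ∎

**Lemma 6.** *Let $f$ be given by (9), and let $r^2\ge CJm^3$. The law proportional to $e^{-V}$, where $V(x)=r^2f(x/r)$, satisfies an LSI with $1/\rho\le CJm^3$. It gives the set $\Omega=\{\min_{j,l}x_{jl}\le2r\}$ probability at most $64r^{-4}$.*

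**Proof.** Suppose some coordinate of $x$ is below 3. Choose one, $x_{jl}$, in the first layer where this occurs. Then $\sigma(x_{j-1})=1$. Since $s'\ge0$ and $h\ge0$,
$$\partial_{jl}f\le x_{jl}-4h'(x_{jl})\le-\tfrac12 .$$
The last inequality uses $4h'\ge\frac72$ on $[-1,3]$ and $h'\ge0$ everywhere. Thus $\|\nabla V\|\ge r/2$ wherever $\min x_{jl}<3r$. Also $\Delta V\le CJm^2\le r^2/16$.

Expanding $\mathbb E\|\nabla g-g\nabla V/2\|^2\ge0$ and integrating by parts gives
$$\mathbb E\big[(\tfrac14\|\nabla V\|^2-\tfrac12\Delta V)g^2\big]\le\mathbb E\|\nabla g\|^2 .$$
Apply this to $g=\phi\theta$, where $\theta$ is $3-\min x_{jl}/r$ clipped to $[0,1]$. Since $\theta$ is $r^{-1}$-Lipschitz and equals 1 on $\Omega$,
$$r^2\,\mathbb E[\phi^2\mathbf 1_\Omega]\le64\,\mathbb E\|\nabla\phi\|^2+64r^{-2}\,\mathbb E\phi^2.\tag{13}$$
Taking $\phi=1$ proves the probability bound.

Write $V=V_0+P$, where $V_0$ is obtained by replacing every $\sigma$ by 1. Since $4|h''|\le\frac12$, the potential $V_0$ is $\frac12$-strongly convex. The remainder $P$ is nonnegative, vanishes outside $\Omega$, and satisfies $P+2\|\nabla P\|^2\le CJm^3r^2$.

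Apply the LSI for $e^{-V_0}$ to $\phi e^{-P/2}$. Since $P\ge0$, the normalizing constant contributes a term of favorable sign. Together with (13), this gives
$$\operatorname{Ent}(\phi^2)\le8\,\mathbb E\|\nabla\phi\|^2+\mathbb E\big[\phi^2(P+2\|\nabla P\|^2)\big]\le CJm^3\,\mathbb E\|\nabla\phi\|^2+\tfrac1{10}\mathbb E\phi^2.\tag{14}$$

A function supported on a set of probability at most $\frac12$ has $\operatorname{Ent}(\phi^2)\ge(\log2)\,\mathbb E\phi^2$. Apply (14) to the positive and negative parts of $\phi$ minus its median. This yields $\operatorname{Var}\phi\le CJm^3\,\mathbb E\|\nabla\phi\|^2$. Rothaus's inequality and (14), applied to $\phi-\mathbb E\phi$, now give the LSI. ∎
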